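\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{result}{Result}
\newtheorem{com}{Comment}
\newtheorem{ex}{Example}

\begin{document}

\title{\bf On Huber's inequality for round-robin tournaments:\\ a proof by replaying games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malinovsky and Moon (2022), extending Huber (1963), showed that in a round-robin tournament with independent constant-sum games the joint distribution function of the scores is at most the product of its marginals. We give a short proof that uses no correlation inequality and no induction on the games. We also derive the limit theorem for the maximal normalized score when the rewards are uniformly bounded and the smallest standard deviation of a score grows faster than the logarithm of the number of players.
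\end{abstract}

\section{Introduction and Background}
In a round-robin tournament, every two of the players $1,\ldots,n$ meet in one game \citep{Moon2013}. Write $X_{ij}$ for the number of points that player $i$ takes from the game with player $j$, and $s_i=\sum_{j\ne i}X_{ij}$ for the score of player $i$. Throughout, the results $(X_{ij},X_{ji})$, $i<j$, of the different games are independent. When the scores have finite positive variances, we put $s_i^*=(s_i-E(s_i))/\sqrt{Var(s_i)}$ and $s_{(n)}^*=\max_i s_i^*$.

\cite{H1963} proved that $s_{(n)}^*-\sqrt{2\log(n-1)}\to0$ in probability when each game is decided by a fair coin. To handle the dependence between the scores, he showed for win--loss games that their joint distribution function is bounded by the product of its marginals. \cite{R2022} obtained inequalities of this type for binomial rewards from a theorem of \cite{E1965} on log-concave distributions. Our subject is the following extension of Huber's inequality.

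\begin{result}[\cite{MM2022}, Theorem 1 and Comment 1]
\label{res:MM}
Let each $X_{ij}$, $i<j$, have an arbitrary distribution on $\{0,1,\ldots,m_{ij}\}$, and let $X_{ji}=m_{ij}-X_{ij}$. Then, for all nonnegative integers $k_1,\ldots,k_n$,
\begin{equation}
\label{eq:main}
P(s_1\le k_1,\ldots,s_n\le k_n)\le P(s_1\le k_1)\cdots P(s_n\le k_n).
\end{equation}
\end{result}

Malinovsky and Moon go through the $\binom n2$ games and make the two rewards of each game independent. They express the effect of one such step as a double sum, rearrange it, and determine the signs of its coefficients by cases.

The simplest earlier proof that we know is due to \cite{MR2023}. It allows real rewards and gives the stronger conclusion that the scores are {\it negatively associated} (NA): nondecreasing functions of disjoint sets of scores have nonpositive covariance. Each pair $(X_{ij},X_{ji})$ is NA by Chebyshev's order inequality, and three results of \cite{JP1983} then yield \eqref{eq:main}. These say that a union of independent NA families is NA, that nondecreasing functions of disjoint parts of an NA family are NA, and that NA implies the product bound. The main work lies in the first of them, which is proved by conditioning and adding one family (here, one game) at a time. One can also deduce \eqref{eq:main} from the inequality of \cite{Ha1960}, whose usual proof is again an induction with Chebyshev's inequality at every step. For recent applications of negative dependence to extreme scores, see \cite{MM2024} and \cite{M2026}.

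Another natural plan, which Malinovsky and Moon considered and set aside, is to condition on one score and study the others. This meets a real obstacle: the conditional distribution of the other scores given $s_i=k$ need not decrease stochastically in $k$ \citep[Example 2.1]{SZH2025}.

In this note we condition in the opposite direction. Once the games not involving player $i$ are known, an upper bound on an opponent's score is just a lower bound on one result of player $i$. Conditioning on such bounds therefore keeps the games of player $i$ independent. It can be carried out by replaying each game in which $i$ scored too little, and this cannot lower $s_i$. Repeating a trial until a condition holds is the rejection method of \cite{vN1951}, and comparison by monotone coupling is standard \citep{L1992}; we have not seen them applied to \eqref{eq:main} in this way. The proof of Theorem \ref{thm:main} below establishes Result \ref{res:MM} in full and relies on nothing else in the note. We then turn to the application to the maximal score.

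\section{Main Results}
We allow the rewards to be arbitrary real random variables, whose distributions may differ from game to game. Besides the independence of the games, we assume only that there are constants $m_{ij}=m_{ji}$ with
\begin{equation}
X_{ij}+X_{ji}=m_{ij}\qquad\text{for all } i\ne j.
\tag{C}\label{eq:C}
\end{equation}

\begin{thm}
\label{thm:main}
If the games are independent and satisfy \eqref{eq:C}, then \eqref{eq:main} holds for all real $k_1,\ldots,k_n$.
\end{thm}

\begin{proof}
Fix $i\ge2$ and let $B$ be the event that $s_j\le k_j$ for all $j<i$. It is enough to show that
\begin{equation}
\label{eq:step}
P(s_i\le k_i,\,B)\le P(s_i\le k_i)\,P(B),
\end{equation}
since applying this for $i=n,\ldots,2$ gives \eqref{eq:main}.

The games not involving player $i$ are independent of the games of $i$, which determine $s_i$. We may therefore prove \eqref{eq:step} with the results of the former held fixed, and then average over them. By \eqref{eq:C}, we now have
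$$B=\{X_{ij}\ge b_j\text{ for all }j<i\},$$
where the $b_j=m_{ij}-k_j+\sum_{l\ne i,j}X_{jl}$ are constants. We may assume that $P(B)>0$.

For each $j<i$ with $X_{ij}<b_j$, let players $i$ and $j$ replay their game, independently each time, until $i$ takes at least $b_j$ points, and keep only the last result. The final results of player $i$ are independent. The one against $j<i$ is the first value at least $b_j$ in a sequence of independent copies of $X_{ij}$, so it is distributed as $X_{ij}$ given $X_{ij}\ge b_j$; the others are unchanged. Hence the new score $s_i'$ is distributed as $s_i$ given $B$. A result is only ever replaced by a larger one, so $s_i'\ge s_i$, and
$$P(s_i\le k_i\mid B)=P(s_i'\le k_i)\le P(s_i\le k_i).$$
This is \eqref{eq:step}.
\end{proof}

\begin{com}
\rm Each opponent shares only one result with player $i$, and this is what makes $B$ a product event. (If two players meet several times, $X_{ij}$ denotes the total.) The proofs through NA or Harris's inequality treat arbitrary monotone events and make no use of this structure. With it, the pointwise relation $s_i'\ge s_i$ replaces both Chebyshev's inequality and the induction on the games. We do not claim to recover the NA property in this way.
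\end{com}

\begin{com}
\rm Replacing each $k_i$ by $k_i-\epsilon$ and letting $\epsilon\downarrow0$ gives \eqref{eq:main} for the events $\{s_i<k_i\}$, as in Huber's formulation. Applying Theorem \ref{thm:main} to the rewards $-X_{ij}$ gives it for the events $\{s_i\ge k_i\}$.
\end{com}

For the application to the maximal score, write $\sigma_i^2=Var(s_i)=\sum_{j\ne i}Var(X_{ij})$. The distributions of the rewards may depend on $n$.

\begin{thm}
\label{thm:max}
Suppose that the games are independent and satisfy \eqref{eq:C}, that $0\le X_{ij}\le m$ for a fixed $m$, and that $\min_i\sigma_i/\log n\to\infty$ as $n\to\infty$. Then $s_{(n)}^*-\sqrt{2\log(n-1)}\to0$ in probability.
\end{thm}

\begin{proof}
We follow the scheme of \cite{H1963}. Put $a=\sqrt{2\log(n-1)}$ and fix $\epsilon>0$. In place of precise large deviation asymptotics we need only a rough estimate for a single score, which is proved in Appendix A.
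\medskip

\noindent
{\bf Assertion 1}. As $n\to\infty$,
$$n\max_iP(s_i^*>a+\epsilon)\to0\qquad\text{and}\qquad n\min_iP(s_i^*>a-3\epsilon)\to\infty.$$

The first limit and the union bound give $P(s_{(n)}^*>a+\epsilon)\to0$. The second limit and Theorem \ref{thm:main} give
\[
P(s_{(n)}^*\le a-3\epsilon)\le\prod_{i=1}^nP(s_i^*\le a-3\epsilon)
\le\exp\Big\{-\sum_{i=1}^nP(s_i^*>a-3\epsilon)\Big\}\to0.\qedhere
\]
\end{proof}

\begin{com}
\rm Theorem 2 of \cite{MM2022} states this limit under the hypothesis that $\sigma_i\to\infty$ for each $i$. When the games share one fixed distribution, that hypothesis is equivalent to ours (Example \ref{ex:common}). When the distributions vary from game to game, it is not sufficient (Example \ref{ex:slow}). The large deviation theorem quoted in their proof is used at a level $x\sim\sqrt{2\log n}$ and requires $x^3/\sigma_i\to0$, that is, $\sigma_i/(\log n)^{3/2}\to\infty$. Theorem \ref{thm:max} asks for a slower rate of growth than this.
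\end{com}

\section{Examples}
The first example illustrates the replay argument, and the other two concern the hypothesis of Theorem \ref{thm:max}.

\begin{ex}[Three players]
\rm Let each game award one point by a fair coin, and take $n=i=3$ and $k_1=k_2=k_3=1$. If player 1 has beaten player 2, then $b_1=1$ and $b_2=0$. Thus player 3 plays against player 1 until winning, and keeps the result against player 2. The new score is $s_3'=1+X_{32}\ge s_3$, and $P(s_3\le1\mid B)=1/2\le3/4=P(s_3\le1)$.
\end{ex}

\begin{ex}[Variances bounded below]
\label{ex:common}
\rm Let the rewards satisfy \eqref{eq:C} and lie in $[0,m]$, and suppose that $Var(X_{ij})\ge v$ for a fixed $v>0$. Then $\sigma_i^2\ge(n-1)v$ and Theorem \ref{thm:max} applies. This covers the case in which all $X_{ij}$, $i<j$, have one fixed nondegenerate distribution on $\{0,\ldots,m\}$. It also covers chess between equally strong players with a fixed probability $p<1$ of a draw, where
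$$\frac{s_{(n)}-(n-1)/2}{\sqrt{(n-1)(1-p)/4}}-\sqrt{2\log(n-1)}\to0$$
in probability, with $s_{(n)}=\max_is_i$.
\end{ex}

\begin{ex}[Slowly growing variances]
\label{ex:slow}
\rm Let $q_j=(\log j)^{1/4}/j$, which decreases for $j\ge2$. For $i<j$, let $X_{ji}=2-X_{ij}$, where
$$P(X_{ij}=0)=P(X_{ij}=2)=q_j/2,\qquad P(X_{ij}=1)=1-q_j.$$
Then $Var(X_{ij})=q_j$, so $\min_i\sigma_i^2\ge(n-1)q_n\to\infty$.

Put $L=\log n$ and $r=\lceil L^{3/4}\rceil$, and consider a player $i>n/2$. Each game of this player is decisive with probability between $q_n$ and $2q_n$, so $\sigma_i^2\le2L^{1/4}$. For large $n$, the probability that $i$ wins $r$ games and draws the rest is at least
$$\binom{n-1}{r}\Big(\frac{q_n}{2}\Big)^r(1-2q_n)^n
\ge\Big(\frac{(n-1)q_n}{2r}\Big)^re^{-4nq_n}
\ge(2r)^{-r}e^{-4L^{1/4}}\ge n^{-1/2}.$$
On this event $s_i^*=r/\sigma_i>L^{5/8}/2$. By Theorem \ref{thm:main},
$$P(s_{(n)}^*\le L^{5/8}/2)\le(1-n^{-1/2})^{n/2}\to0.$$
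Hence $s_{(n)}^*-\sqrt{2\log(n-1)}\to\infty$ in probability, although $\min_i\sigma_i\to\infty$.
\end{ex}

\section*{Appendix}
\appendix
\section{Proof of Assertion 1}
\begin{proof}
We use Cram\'er's exponential change of measure; see \citet[Section XVI.7]{F1971}. It suffices to prove both limits along an arbitrary sequence of players $i=i(n)$. Write $S=s_i^*=\sum_{j\ne i}\xi_j$, where $\xi_j=(X_{ij}-E(X_{ij}))/\sigma_i$. Each $\xi_j$ takes its values in an interval of length $\delta=m/\sigma_i$, and $\delta a^2\to0$ by hypothesis.

Let $K(t)=\log E(e^{tS})$, and let $P_t$ have density $e^{tS-K(t)}$ with respect to $P$. The $\xi_j$ remain independent under $P_t$, and
$$K'(t)=E_t(S),\quad K''(t)=\sum_jVar_t(\xi_j)>0,\quad K'''(t)=\sum_jE_t\big[(\xi_j-E_t(\xi_j))^3\big].$$
Thus $|K'''|\le\delta K''$. Since $K''(0)=1$, it follows that $|\log K''(t)|\le\delta t$ for $t\ge0$. Integrating from $K(0)=K'(0)=0$, we obtain, uniformly for $0\le t\le a$,
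\begin{equation}
\label{eq:K}
K''(t)=1+O(\delta a),\qquad K'(t)=t+o(1),\qquad K(t)=t^2/2+o(a).
\end{equation}
As $e^{a^2/2}=n-1$, Markov's inequality gives
$$P(S>a+\epsilon)\le e^{K(a)-a(a+\epsilon)}=\frac{e^{-\epsilon a+o(a)}}{n-1},$$
which proves the first limit.

For the second, take $t=a-2\epsilon$. Under $P_t$, the variable $S-K'(t)$ is a sum of independent centered terms bounded by $\delta\to0$, and its variance tends to $1$. By Lindeberg's central limit theorem and \eqref{eq:K}, the distribution of $S-t$ under $P_t$ tends to the standard normal one. In particular, $P_t(|S-t|<\epsilon)$ has a positive limit. Therefore
$$P(S>a-3\epsilon)\ge e^{K(t)-t(t+\epsilon)}P_t(|S-t|<\epsilon)
=e^{-(a-\epsilon)^2/2+o(a)}=\frac{e^{\epsilon a+o(a)}}{n-1},$$
which proves the second limit.
\end{proof}

\end{document}
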